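# Exact Minimax Risk and Local Bandwidth Selection for Line Transect Sampling with Unmodelled Heterogeneity in Detection

Claude

*Autonomous unpublished manuscript*

SUMMARY

Gerard and Schucany (1999) reduced the mean squared error of kernel estimates of population density by choosing the bandwidth locally. We determine how small this error can be made when objects differ in detectability. Sightings form a Poisson process, distances are not truncated, and an object at distance $x$ is seen with probability $k(x/\sigma)$. The key function $k$ is known, but the unrecorded scale $\sigma$ has an arbitrary distribution, with finite mean, on $[\sigma_0,\infty)$. For bounded population densities and under one regularity condition on the Mellin transform of $k$, a single integral gives the asymptotic minimax mean squared error, constant included. A kernel estimator attains it. The error is of order $1/L$ in the transect length exactly when Krein's logarithmic integral converges, and in that case no estimator is asymptotically minimax for two values of $\sigma_0$. For the half-normal and hazard-rate keys the error is larger by an explicit power of $\log L$. For these keys a local bandwidth chosen from the data attains the exact bound with no knowledge of $\sigma_0$.

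key words: distance sampling, efficiency, pooling robustness, scale mixture, Szegő formula

## 1. Introduction

Line transect surveys estimate population density by $\hat D=n\hat f(0)/(2L)$, where $n$ objects are seen from a line of length $L$ and $f$ is the density of their perpendicular distances. Seber (1986) and Chen (1996) estimated $f(0)$ by the kernel method. Gerard and Schucany (1999) chose the bandwidth for that one point, and in simulations with exponential power detection functions they roughly halved the mean squared error (MSE). Their work raises two questions. How small can the MSE be made, and can the bandwidth that achieves it be found from the data?

A principal reason for estimating $f(0)$ nonparametrically is that objects differ in size, cover and behaviour. Even if each object follows a standard detection curve, the pooled distances follow an unknown mixture of such curves. Burnham, Anderson and Laake (1980) therefore required estimators to be pooling robust. Marques and Buckland (2003) modelled the scale of the curve through covariates, Miller and Thomas (2015) fitted finite mixtures of half-normal curves, and Rexstad et al. (2023) studied the bias left by unmodelled heterogeneity. Baer, Thomas and Buckland (2025) gave an efficiency bound for a parametric approximation to the target. We know of no efficiency bound for density itself under nonparametric heterogeneity.

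Related results exist for other models. Smooth densities can be estimated at nearly parametric rates with the sinc kernel (Davis 1975). Exact constants are known for classes of analytic densities (Golubev and Levit 1996), and rates for normal location mixtures (Kim 2014). Belomestny and Goldenshluger (2020) used Mellin transforms to obtain rates for multiplicative deconvolution, including estimation at zero, over Hölder classes. For convex models, Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) characterized the risk for a linear functional, up to a constant factor, by an extremal problem. We use their idea of pairing a linear estimator with a hardest one-dimensional subfamily. For scale mixtures the extremal problem turns out to be the classical prediction problem of Szegő and Krein (see Dym and McKean 1976).

Section 2 describes the model. Section 3 gives the exact minimax risk for all keys satisfying one regularity condition, and Section 4 treats bandwidth selection. Section 5 evaluates the bound for the keys in common use. Formal statements and proofs are in the Appendix.

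## 2. Kernel Estimation of Population Density

A key is a nonincreasing integrable function $k\ge0$ on $[0,\infty)$ with $k(0+)=1$. Let $\nu$ be $D$ times the distribution of $\sigma$ in the population, and put $\ell=2L$. The sighting distances $x_1,\dots,x_n$ form a Poisson process on $(0,\infty)$ with intensity $\ell\lambda(x)$, where

$$\lambda(x)=\int k(x/\sigma)\,d\nu(\sigma).$$

The target $D$ is the total mass of $\nu$. Let $\mathcal N(\sigma_0,M)$ be the set of measures on $[\sigma_0,\infty)$ with $D\le M$ and $\int\sigma\,d\nu<\infty$. Some restriction on small scales is needed, since objects with $\sigma$ near zero are almost never seen.

For a real kernel $K\in L^2(0,\infty)$, which may take negative values, the kernel estimator is

$$\hat D(K,h)=\frac1{\ell h}\sum_{i=1}^nK\!\left(\frac{x_i}{h}\right).$$

Call $U_K(\sigma)=\int_0^\infty K(x)k(x/\sigma)\,dx$ the response of $K$. Since $\lambda\le D$,

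$$E\hat D(K,h)-D=\int\{U_K(\sigma/h)-1\}\,d\nu(\sigma),\qquad \operatorname{var}\hat D(K,h)\le\frac{D\|K\|^2}{\ell h}.\tag{2.1}$$

Norms of functions are $L^2$ norms. A good kernel thus has small norm and a response close to one on $[1,\infty)$.

## 3. The Smallest Attainable Mean Squared Error

Define the Mellin transform of the key and a Cauchy probability measure by

$$H(\omega)=\int_0^\infty k(x)\,x^{-1/2+i\omega}\,dx,\qquad dP(\omega)=\frac{d\omega}{2\pi(\omega^2+1/4)}.$$

We assume throughout:

**(C)** $H$ has no real zeros, and $\log|H|$ is Lipschitz continuous.

The key affects the answer only through

$$V(N)=\exp\left\{-\int\log\left(\frac1N+|H(\omega)|^2\right)dP(\omega)\right\}.\tag{3.1}$$

The main result is that, with the infimum over all estimators,

$$\inf_{\hat D}\ \sup_{\mathcal N(\sigma_0,M)}E(\hat D-D)^2\ \sim\ \frac{M\,V(\ell)}{\ell\,\sigma_0}\qquad(\ell\to\infty).\tag{3.2}$$

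The bound is attained by $\hat D(K_\ell,\sigma_0)$, where $K_\ell$ is constructed from $H$ by spectral factorization. Details are in Theorem 1.

The function $V$ increases to a limit $V_\infty$, which is finite exactly when Krein's condition holds:

$$\int\frac{\log|H(\omega)|}{1+\omega^2}\,d\omega>-\infty.\tag{3.3}$$

Hence (3.3) is necessary and sufficient for a minimax MSE of order $1/L$. When (3.3) fails, the bound is not the product of a few extreme populations. It holds, with $D$ in place of $M$, in every total variation neighbourhood of every population (Theorem 2).

The smooth keys used in practice satisfy a further condition:

**(E)** For some $\vartheta>0$, the function $\rho(\omega)=\log|H(\omega)|^2+2\vartheta|\omega|$ is $P$-integrable.

Theorem 3 then gives

$$V(N)\sim\left(\frac{e\log N}{\vartheta}\right)^{2\vartheta/\pi}\exp\left(-\int\rho\,dP\right).\tag{3.4}$$

## 4. Local Bandwidth Selection

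The optimal bandwidth $\sigma_0$ is unknown in practice. Choosing a bandwidth at a point generally inflates the maximum risk (Lepski 1990; Brown and Low 1996), because a small bias can go undetected. Here the positivity of $\nu$ can prevent this.

Suppose (E) holds with $\vartheta<\pi$. We construct a function $G\ge0$ that is very small on $[1,\infty)$ and for which

$$\Delta(h)=\int G(\sigma/h)\,d\nu(\sigma)$$

can be estimated at nearly the parametric rate. No cancellation can occur in this integral. Moreover, the bias of a nearly optimal kernel at bandwidth $h$ is at most $\Delta(h)+M\ell^{-1/2}$ times a negative power of $\ell$. We estimate $\Delta$ on a small part of the transect, select the largest bandwidth for which the estimate is below a threshold, and apply that bandwidth to the rest. The resulting estimator uses neither $\sigma_0$ nor $M$, and it attains (3.2) for all values of both (Theorem 4).

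Under (3.3) the opposite happens. An estimator that attains (3.2) for one value of $\sigma_0$ loses the rate $1/L$ for every smaller value (Theorem 5).

## 5. Application to Standard Key Functions

All keys in Table 1 satisfy (C). The last three satisfy (E) with $\vartheta<\pi$, so Theorem 4 applies to them. The entries are derived in Theorem 3.

Table 1. The factor $V(N)$ in the minimax MSE, to first order as $N\to\infty$.

| Key | $k(x)$ | $V(N)$ |
|---|---|---|
| Uniform | $1_{[0,1]}(x)$ | $1$ |
| Quadratic | $(1-x^2)_+$ | $9/4$ |
| Exponential power, $a>1/2$ | $\exp(-x^a)$ | $(\pi^{-1}\log N)^{1/a}/\Gamma(1+1/a)^2$ |
| Half-normal | $\exp(-x^2/2)$ | $(8\pi^{-3}\log N)^{1/2}$ |
| Hazard-rate, $b>1$ | $1-\exp(-x^{-b})$ | $(\pi^{-1}\log N)^{1/b}$ |

For half-normal mixtures the minimax MSE is of order $(\log L)^{1/2}/L$. By comparison, the quadratic kernel with its best nonrandom bandwidth has MSE of order $L^{-4/5}$. The sinc kernel $2\sin x/(\pi x)$ has the right order but not the right constant. Its squared norm is $2/\pi$ and its bias at $\sigma_0$ forces $h\le\{1+o(1)\}\sigma_0(\log\ell)^{-1/2}$, so its efficiency is $(2/\pi)^{1/2}\approx0.80$.

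Point transects are covered by replacing distance $r$ with area $\pi r^2$, and $\ell$ with the number of points. The half-normal key then becomes the exponential key with scale $2\pi\sigma^2$, and the minimax MSE is asymptotic to $M\log\ell/(2\pi^2\sigma_0^2\ell)$.

## 6. Summary and Discussion

If the scale of each sighting were recorded, the Horvitz–Thompson estimator would have variance at most $D/(\ell\sigma_0\int k)$. Leaving heterogeneity unmodelled multiplies this bound by $V(\ell)\int k$. The factor is unbounded for the standard smooth keys, but it grows only as a power of $\log L$. For those keys, ignorance of the smallest scale costs nothing further.

The results assume a known key, Poisson sightings and untruncated distances. They are asymptotic, and we make no claim about samples of the size in Gerard and Schucany's mussel survey. Truncation or a known upper bound on $\sigma$ would change the extremal problem. Bandwidth selection for keys covered by neither Theorem 4 nor Theorem 5 remains open.

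## Appendix

Condition (C) is assumed in every statement. Write $\tilde g(\omega)=\int g(t)e^{i\omega t}dt$. To a kernel $K$ associate $\tau(u)=e^{u/2}K(e^u)$, so that $\|\tau\|=\|K\|$. Put $\kappa(u)=e^{u/2}k(e^u)$. Then $\kappa\in L^1\cap L^2$ and $\tilde\kappa=H$. The continuous function

$$F(t)=e^{-t/2}U_K(e^t)=\int\tau(u)\kappa(u-t)\,du=(A\tau)(t)$$

has transform $\overline H\tilde\tau$, and the adjoint $A^*$ multiplies transforms by $H$.

For $F\in L^2$, let $F^\circ$ have transform $\tilde F/|H|$. A real continuous $F$ arises from a kernel exactly when $F^\circ\in L^2$, and then $\|K\|=\|F^\circ\|$. Let $\Pi$ denote restriction to $t\ge0$, and put

$$\psi(t)=e^{-t/2}1\{t\ge0\},\qquad p_N=\int\frac{dP}{1+N|H|^2}.$$

Bounded convergence gives $p_N\to0$, and also $V(cN)/V(N)\to1$ for each $c>0$. Dividing distances by $\sigma_0$ replaces $\ell$ by $\ell\sigma_0$, so in the lower bounds we may take $\sigma_0=1$.

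The first lemma is a form of the Szegő–Krein theorem.

**Lemma 1**

Write $V=V(N)$. There is a real $\varphi_N\in L^2(0,\infty)$ such that, with $\tau_N=A^*\varphi_N$,

$$\psi-\Pi A\tau_N=\varphi_N/N,\quad\langle\psi,\varphi_N\rangle=V,\quad\|\varphi_N\|^2=NVp_N,\quad\|\tau_N\|^2=V(1-p_N),$$

and $|\tilde\tau_N|^2d\omega/(2\pi)\le V\,dP$. Every $\tau\in L^2$ satisfies

$$\|\tau\|^2+N\|\psi-\Pi A\tau\|^2\ge V.\tag{A.1}$$

Proof:

Let $O$ be the outer function in the upper half-plane with $|O|^2=N^{-1}+|H|^2$ on the real line and $O(i/2)>0$. Both $O$ and $1/O$ are bounded. Since $P$ is the Poisson measure at $i/2$, we have $O(i/2)^2=1/V$. Define $\varphi_N$ by

$$\tilde\varphi_N=\frac{\tilde\psi}{O(i/2)\,O},\qquad\tilde\psi(\omega)=\frac1{1/2-i\omega}.$$

It is supported on $t\ge0$, and it is real because $|H|$ is even.

For real $g\in L^2(0,\infty)$ we have $\langle\psi,g\rangle=\tilde g(i/2)$, and $O\tilde g$ is again the transform of a function on $t\ge0$. Therefore

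$$\langle(N^{-1}+AA^*)\varphi_N,g\rangle=\frac1{2\pi O(i/2)}\int\overline{\tilde\psi}\,O\tilde g\,d\omega=\tilde g(i/2)=\langle\psi,g\rangle.$$

This is the first identity. The second is $\tilde\varphi_N(i/2)=V$. The norms and the spectral bound follow from $|\tilde\psi|^2d\omega/(2\pi)=dP$. Finally,

$$V=\langle\psi-\Pi A\tau,\varphi_N\rangle+\langle\tau,\tau_N\rangle,$$

and the Cauchy–Schwarz inequality gives (A.1). ‖

**Lemma 2**

Let $\chi(t)=\Phi\{(t_0-t)/W\}$, where $W\ge1$ and $\Phi$ is the standard normal distribution function. If $F$ arises from a kernel, so does $F_1=\chi F+(1-\chi)e^{-t/2}$, and

$$\|F_1^\circ-\chi F^\circ\|\le\frac CW\|F^\circ\|+C_We^{-t_0/2}.$$

Here $C$ depends only on $k$, and $C_W$ only on $k$ and $W$. The new response satisfies $1-U_1(e^t)=\chi(t)\{1-U(e^t)\}$.

Proof:

Let $c_0$ be the Lipschitz constant in (C). The function $\chi_R(t)=\chi(t)-\chi(t+R)$ is integrable, and $|\tilde\chi_R(\xi)|\le2e^{-W^2\xi^2/2}/|\xi|$. The transform of $(\chi_RF)^\circ-\chi_RF^\circ$ is

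$$\frac1{2\pi}\int\tilde\chi_R(\xi)\left\{\frac{|H(\omega-\xi)|}{|H(\omega)|}-1\right\}\widetilde{F^\circ}(\omega-\xi)\,d\xi.$$

The term in braces has modulus at most $e^{c_0|\xi|}-1$. Young's inequality gives

$$\|(\chi_RF)^\circ-\chi_RF^\circ\|\le\frac{\|F^\circ\|}\pi\int e^{-W^2\xi^2/2}\,\frac{e^{c_0|\xi|}-1}{|\xi|}\,d\xi\le\frac CW\|F^\circ\|.$$

As $R\to\infty$, $\chi_RF\to\chi F$ and $\chi_RF^\circ\to\chi F^\circ$ in $L^2$. By Fatou's lemma along a subsequence, the bound holds with $\chi$ in place of $\chi_R$.

The transform of $(1-\chi)e^{-t/2}$ is $z^{-1}\exp(-zt_0+z^2W^2/2)$, where $z=1/2-i\omega$. Since $|H(\omega)|\ge H(0)e^{-c_0|\omega|}$, its quotient by $|H|$ has norm at most $C_We^{-t_0/2}$. The last assertion is immediate from the definition of $F_1$. ‖

**Lemma 3**

Let $K_N^0$ be the kernel associated with $\tau_N$, and let $N\to\infty$.

(a) There are kernels $K_N$ with

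$$\|K_N\|^2\le\{1+o(1)\}V(N),\qquad\sup_{\sigma\ge1}|1-U_{K_N}(\sigma)|^2=o\{V(N)/N\}.$$

(b) If $V_\infty=\infty$, then $\int_{x_0}^\infty(K_N^0)^2\,dx=o\{V(N)\}$ for every $x_0>0$.

Proof:

(a) By Lemma 1, $1-U_{K_N^0}(e^t)=e^{t/2}\varphi_N(t)/N$ for almost all $t\ge0$. For $\beta>0$ set

$$\bar K(x)=\frac1\beta\int_0^\beta e^sK_N^0(xe^s)\,ds.$$

Then $\|\bar K\|^2\le e^\beta V$, and the response of $\bar K$ at $\sigma$ is the average of $U_{K_N^0}(\sigma e^s)$ over $0\le s\le\beta$. The Cauchy–Schwarz inequality gives

$$|1-U_{\bar K}(e^t)|\le e^{(t+\beta)/2}\{Vp_N/(N\beta)\}^{1/2}\qquad(t\ge0).$$

Apply Lemma 2 to $\bar K$. The new kernel has norm at most $(1+C/W)e^{\beta/2}V^{1/2}+C_We^{-t_0/2}$. Because $\chi(t)e^{t/2}$ is bounded, its response is within $C_{\beta,W,t_0}(Vp_N/N)^{1/2}$ of one on $[1,\infty)$.

Now let $\beta\to0$, $W\to\infty$ and $C_We^{-t_0/2}\to0$, slowly enough that $C_{\beta,W,t_0}^2p_N\to0$. Since $V(N)\ge V(1)>0$, this proves (a).

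(b) Apply Lemma 2 to $F=A\tau_N$, with $W$ and $t_0$ fixed. We have $\psi-\Pi F_1=\chi(\psi-\Pi F)$, so (A.1) gives

$$\|F_1^\circ\|^2\ge V(1-p_N)=\|F^\circ\|^2.$$

Hence $\|\chi F^\circ\|\ge(1-C/W)\|F^\circ\|-O(1)$, while $\|F^\circ\|\to\infty$. Since $\chi\le1/2$ on $[t_0,\infty)$,

$$\limsup V^{-1}\int_{t_0}^\infty(F^\circ)^2\,dt\le\frac{8C}{3W}.$$

As $W$ is arbitrary, this limit is zero for every $t_0$.

It remains to pass from $F^\circ$ to $\tau_N$, whose transform is that of $F^\circ$ multiplied by $H/|H|$. Given $\eta>0$, choose a continuous, compactly supported $g$ with $\int|\tilde g-H/|H||^2dP\le\eta$. This is possible because such transforms are dense in $L^2(P)$. The spectral bound in Lemma 1 gives $\|\tau_N-g*F^\circ\|^2\le\eta V$. By the preceding paragraph and Young's inequality, $g*F^\circ$ has squared norm $o(V)$ on every half-line $[t_0,\infty)$. Let $\eta\to0$. ‖

**Theorem 1**

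For all $\sigma_0,M>0$, relation (3.2) holds. Uniformly on $\mathcal N(\sigma_0,M)$,

$$E\{\hat D(K_\ell,\sigma_0)-D\}^2\le\{1+o(1)\}\frac{D\,V(\ell)}{\ell\sigma_0}.$$

The minimax MSE is of order $1/\ell$ if and only if (3.3) holds.

Proof:

The upper bound follows from (2.1) and Lemma 3(a). The last assertion follows from (3.2) by monotone convergence in (3.1).

For the lower bound take $\sigma_0=1$ and $N=\ell$. Fix $\delta>0$ and $\nu_0\in\mathcal N(1,\infty)$, with corresponding function $\lambda_0$. Put $\varphi=\varphi_N1_{[0,R]}$, and let $\zeta$ be the image of the signed measure $e^{-t/2}\varphi(t)\,dt$ under $\sigma=e^t$. Its total mass is $\langle\psi,\varphi\rangle$ and its total variation is at most $\|\varphi_N\|$. The function

$$q(x)=\int k(x/\sigma)\,d\zeta(\sigma)$$

is integrable, and it is the kernel associated with $A^*\varphi$.

Let $\epsilon_X$ be a unit mass at $X\ge1$, and let $r=(\ell V)^{-1/2}p_N^{-1/4}$. Consider the positive measures

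$$\nu_u=\nu_0+\delta\epsilon_X+2r|\zeta|+u\zeta,\qquad|u|\le r.$$

The last two terms have total variation at most $3r\|\varphi_N\|=3p_N^{1/4}$, which tends to zero. The mass of $\nu_u$ is linear in $u$ with slope $\langle\psi,\varphi\rangle$. The Fisher information for $u$ is at most

$$I=\ell\int\frac{q^2}{\lambda_0+\delta k(x/X)+r|q|}\,dx.$$

The van Trees inequality (Gill and Levit 1995), with prior density $r^{-1}\cos^2\{\pi u/(2r)\}$, shows that every estimator has maximum MSE at least

$$\frac{\langle\psi,\varphi\rangle^2}{I+\pi^2/r^2}$$

over this family.

Keep $\ell$ fixed and let $X\to\infty$. The integrand in $I$ is dominated by $|q|/r$, so the limit of $I$ is at most $\ell\int q^2/(\lambda_0+\delta)\,dx$. Then let $R\to\infty$, so that $q\to K_N^0$ in $L^2$. Thus, over the measures within total variation $\delta+3p_N^{1/4}$ of $\nu_0$, the maximum MSE is at least

$$\frac{V^2}{\ell\int(K_N^0)^2(\lambda_0+\delta)^{-1}dx+\pi^2\ell Vp_N^{1/2}}.\tag{A.2}$$

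Take $\nu_0=0$ and $\delta<M$. These measures lie in $\mathcal N(1,M)$ for large $\ell$, and (A.2) is at least $\{1-o(1)\}\delta V/\ell$. Let $\delta\uparrow M$. ‖

**Theorem 2**

Suppose (3.3) fails. Let $\nu_0\in\mathcal N(\sigma_0,\infty)$ have mass $D_0\in(0,\infty)$. Let $\mathcal B$ consist of the members of $\mathcal N(\sigma_0,\infty)$ within a fixed positive total variation distance of $\nu_0$. Then

$$\liminf_{\ell\to\infty}\ \frac{\ell\sigma_0}{V(\ell)}\ \inf_{\hat D}\sup_{\mathcal B}E(\hat D-D)^2\ge D_0.$$

Proof:

Use (A.2) with $\delta$ equal to half the radius of $\mathcal B$. By Lemma 3(b), the integral there is at most $V/\lambda_0(x_0)+o(V)$ for each small $x_0>0$. Finally, $\lambda_0(x_0)\to D_0$ as $x_0\to0$. ‖

**Theorem 3**

Condition (E) implies (3.4). The keys in Table 1 satisfy (C) and have the values of $V$ shown there.

Proof:

The difference

$$-\log(N^{-1}+|H|^2)-\min(\log N,\,2\vartheta|\omega|)$$

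is bounded in modulus by $|\rho|+\log2$ and converges pointwise to $-\rho$. With $\Omega=\log N/(2\vartheta)$, direct integration gives

$$\int\min(\log N,\,2\vartheta|\omega|)\,dP=\frac{2\vartheta}\pi\{\log(2\Omega)+1\}+o(1).$$

Dominated convergence now yields (3.4).

Put $z=1/2+i\omega$. The uniform and quadratic keys have $H=1/z$ and $H=2/\{z(z+2)\}$. Their entries follow from $\int\log|c+i\omega|\,dP=\log(c+1/2)$ for $c>0$.

The exponential power key has $H=\alpha\Gamma(\alpha z)$ with $\alpha=1/a$. The hazard-rate key has $H=\Gamma(1-\alpha z)/z$ with $\alpha=1/b$. Both satisfy (C), since the imaginary part of $\Gamma'/\Gamma$ is bounded on each vertical line in the right half-plane. By Stirling's formula both satisfy (E) with $\vartheta=\pi\alpha/2$.

For $c>0$, the function $\Gamma(c+\alpha w)(\alpha w)^{-\alpha w}e^{\alpha w}$ is continuous and zero-free on $\operatorname{Re}w\ge0$, and its log-modulus is $O\{\log(2+|w|)\}$. Poisson's formula at $w=1/2$ therefore gives

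$$\int\log\{|\Gamma(c+i\alpha\omega)|^2e^{\pi\alpha|\omega|}\}\,dP=\log\{\Gamma(c+\alpha/2)^2(2e/\alpha)^\alpha\}.$$

Substitute this in (3.4), with $c=\alpha/2$ and $c=1-\alpha/2$ respectively. The half-normal entry is the case $a=2$ with the scale multiplied by $\sqrt2$. ‖

**Theorem 4**

Suppose (E) holds with $\vartheta<\pi$. There is an estimator $\hat D$, depending only on the data, $k$ and $\ell$, such that for all $\sigma_0,M>0$,

$$E(\hat D-D)^2\le\{D+o(1)\}\frac{V(\ell)}{\ell\sigma_0}\quad\text{uniformly on }\mathcal N(\sigma_0,M).$$

Proof:

Fix $\eta\in(0,1)$ and $B>1$, and suppose first that $B^{-1}\le\sigma_0\le B$ and $M\le B$. Below, $C$ may depend on $k$, $\eta$ and $B$, and $\ell$ is large.

The function $\rho$ is Lipschitz and $P$-integrable, so $\rho(\omega)=o(|\omega|)$. Otherwise infinitely many disjoint intervals would each contribute a fixed amount to $\int|\rho|\,dP$. Hence $\log|H(\omega)|\sim-\vartheta|\omega|$.

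Put $a=\pi/(2\vartheta)$, which exceeds $1/2$. For $j=1,2$ write $w_j(\sigma)=(2/\pi)\arcsin(\sigma^{a_j})$, where $1/2<a_1<a<a_2$ are chosen so close to $a$ that

$$(1+4\eta)w_2\ge(1+2\eta)w_1\quad\text{on }[B^{-2},1].\tag{A.3}$$

*A nonnegative test function.* With $m=\log\ell/(2\pi)$ and $y=\sigma^{a_1}$, define

$$G(\sigma)=\left\{\frac{\cosh(m\arccos y)}{\cosh(m\pi/2)}\right\}^2.$$

This is analytic for $\operatorname{Re}y>0$, because the two boundary values of $\arccos y$ on $[1,\infty)$ differ only in sign. In that half-plane $0\le\operatorname{Re}\arccos y\le\pi/2$, so $|G|\le1$. Also $G(0)=1$, and differentiation on $|y|\le1/2$ gives $|1-G|\le Cm\min(1,|y|)$. For real $\sigma$,

$$0\le G\le4\ell^{-1/2}\quad(\sigma\ge1),\qquad G\ge\tfrac14\ell^{-w_1(\sigma)/2}\quad(\sigma<1).\tag{A.4}$$

The function $e^{-t/2}\{1-G(e^t)\}$ is analytic in the strip $|\operatorname{Im}t|<\pi/(2a_1)$. Because $a_1>1/2$, its integral along each horizontal line in the strip is absolutely bounded by $Cm$. Shifting the contour bounds its transform by $Cm\exp\{-\pi|\omega|/(2a_1)\}$. Since $\pi/(2a_1)>\vartheta$, the function $1-G$ is the response of a kernel $K^G$ with $\|K^G\|\le Cm$.

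*The test function bounds the bias.* Let $K^+=K_N$ with $N=\ell^{1+4\eta}$, and let $U^+$ be its response. By Lemma 3 and (3.4),

$$\|K^+\|^2\le\{1+o(1)\}(1+4\eta)^{1/a}V(\ell),\qquad\sup_{\sigma\ge1}|1-U^+|\le(\log\ell)^C\ell^{-(1+4\eta)/2}.$$

Since $\pi/(2a_2)<\vartheta$, Fourier inversion extends $U^+$ analytically to the sector $|\arg\sigma|\le\pi/(2a_2)$, with $|U^+(\sigma)|\le C\|K^+\||\sigma|^{1/2}$. Thus $\{1-U^+(\sigma)\}(1+\sigma)^{-1/2}$ is bounded there by $(\log\ell)^C$.

The harmonic measure of $[1,\infty)$ in the slit sector, seen from $\sigma\in(0,1)$, is $w_2(\sigma)$. The two-constants theorem (Ransford 1995) bounds the log-modulus of a bounded analytic function by the average of its boundary bounds under harmonic measure. It gives

$$|1-U^+(\sigma)|\le(\log\ell)^C\ell^{-(1+4\eta)w_2(\sigma)/2}\qquad(0<\sigma<1).$$

Combine this with (A.3) and (A.4), and put $c=\eta w_1(B^{-2})/2$. We obtain

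$$|1-U^+(\sigma)|\le\ell^{-c}\{G(\sigma)+\ell^{-1/2}\}\qquad(\sigma\ge B^{-2}).\tag{A.5}$$

*Selection.* Let $h$ range over the grid points $B^{-1}(1+\eta)^j\le B$, $j\ge0$. Divide a fraction $\eta$ of the transect into $J=\lceil(\log\ell)^2\rceil$ equal pieces. On each piece compute

$$\hat D(K^+,B^{-1})-\hat D(K^G,h),$$

normalized by the length of that piece. By (2.1), this statistic has mean $\Delta(h)+O(\ell^{-1/2})$ and variance at most $(\log\ell)^C/\ell$. Let $\hat\Delta(h)$ be the median of the $J$ values.

By the inequalities of Chebyshev and Hoeffding, outside an event of probability $Ce^{-J/8}=o(\ell^{-2})$,

$$|\hat\Delta(h)-\Delta(h)|\le\ell^{-1/2+c/2}\quad\text{for every grid point }h.\tag{A.6}$$

Let $\hat h$ be the largest grid point with $\hat\Delta(h)\le2\ell^{-1/2+c/2}$, or $B^{-1}$ if there is none. The estimator is $\hat D(K^+,\hat h)$, computed from the rest of the transect.

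If $h\le\sigma_0$, then $\Delta(h)\le4M\ell^{-1/2}$ by (A.4). So (A.6) implies

$$\hat h\ge\sigma_0/(1+\eta),\qquad\Delta(\hat h)\le3\ell^{-1/2+c/2}.$$

By (A.5), the conditional bias is then $o(\ell^{-1/2})$. By (2.1), the conditional variance is at most

$$\{1+o(1)\}\,\frac{(1+\eta)(1+4\eta)^{1/a}}{1-\eta}\cdot\frac{D\,V(\ell)}{\ell\sigma_0}.$$

When (A.6) fails, the conditional MSE is still bounded, by (A.5) and (2.1). That event therefore contributes $o(\ell^{-2})$.

All these bounds are uniform over $B^{-1}\le\sigma_0\le B$ and $M\le B$. Taking $B=1/\eta$ and letting it increase slowly enough with $\ell$ completes the proof. ‖

**Theorem 5**

Suppose (3.3) holds, and let $\hat D$ attain (3.2) on $\mathcal N(s,M)$. Then for every $\sigma_0<s$,

$$\ell\sup_{\mathcal N(\sigma_0,M)}E(\hat D-D)^2\to\infty.$$

Proof:

Take $s=1$. By Lemma 1, a subsequence of $K_N^0$ converges weakly to a kernel $T$ with $\|T\|^2\le V_\infty$ and $U_T=1$ on $[1,\infty)$. By (A.1), any kernel with this response on $[1,\infty)$ has squared norm at least $V_\infty$. So $\|T\|^2=V_\infty$ and the convergence is strong.

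There is a $\sigma_*\in[\sigma_0,1)$ with $U_T(\sigma_*)\ne1$. Otherwise $\sigma_0T(\sigma_0x)$ would have response one on $[1,\infty)$ and squared norm $\sigma_0V_\infty<V_\infty$. Put $k_*(x)=k(x/\sigma_*)$.

As in Theorem 1, choose compactly supported signed measures $\zeta_j$ on $[1,\infty)$ whose masses tend to $V_\infty$ and whose functions $q_j$ tend to $T$ in $L^2$. Let

$$\nu_j=M(1-2/j)\,\epsilon_{X_j}+r_j|\zeta_j|,$$

where the second term has mass $M/j$, and let $\lambda_j$ correspond to $\nu_j$. For each $j>2$, the ratios $q_j/\lambda_j$ and $k_*/\lambda_j$ are bounded. By dominated convergence, we can take $X_j$ so large that the Gram matrix of $(q_j,k_*)$ in $L^2(dx/\lambda_j)$ tends to $M^{-1}$ times that of $(T,k_*)$ in $L^2(dx)$.

Let $j\to\infty$ slowly with $\ell$, and consider

$$\nu_j+\ell^{-1/2}(u\zeta_j+v\epsilon_{\sigma_*}),\qquad u\in\mathbb R,\ v\ge0.$$

For fixed $(u,v)$ these measures eventually lie in $\mathcal N(\sigma_0,M)$, and in $\mathcal N(1,M)$ when $v=0$. The bounded ratios allow a second-order expansion of the Poisson log-likelihood. The experiments therefore converge to the Gaussian shift in which $uT+vk_*$ is observed in white noise of intensity $M$, and the rescaled target becomes $uV_\infty+v$. The integral $Y$ of $T$ against this observation is normal, with mean $uV_\infty+vU_T(\sigma_*)$ and variance $MV_\infty$.

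Suppose the conclusion fails along a subsequence. By tightness and Le Cam's third lemma, the rescaled errors converge in law under every $(u,v)$ along a further subsequence. The asymptotic representation theorem (van der Vaart 1998, Chapter 9) says that these limits are the error laws of a randomized estimator $S$ in the Gaussian experiment. By Fatou's lemma, the risk of $S$ is bounded over all $(u,v)$ and is at most $MV_\infty$ when $v=0$.

When $v=0$, the statistic $Y$ is sufficient and is admissible for its mean, with risk $MV_\infty$. Hence $S=Y$ almost surely, since otherwise $(S+Y)/2$ would dominate $Y$. By absolute continuity the same is true for $v>0$. The risk of $S$ is then at least $v^2\{U_T(\sigma_*)-1\}^2$, which is unbounded. This is a contradiction. ‖
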